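# A Direct Proof of the A Priori Error Bound for Aggregated Generalized Transportation Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

This note gives a short proof of the a priori bound of Litvinchev and Rangel for customer aggregation in a generalized transportation problem with positive data and arc multipliers $d_{ij}=p_it_j$. The proof constructs one feasible solution of the aggregated model and evaluates its cost. No duality is used. The argument needs only that the multiplier matrix has rank one within each cluster. This weaker condition is also shown to be necessary if the same bound is to hold for all positive costs and supplies.

**Keywords:** Generalized Transportation Problem; Aggregation; A Priori Error Bounds.

## 1 Introduction

A large transportation model can be made smaller by merging its customers into clusters. The smaller model is easier to solve, but its optimal cost may exceed the true one. An estimate of this excess is called *a posteriori* if it uses the solution of the aggregated model, and *a priori* if it uses the data alone. Estimates of the second kind let a modeler assess a clustering before solving either model.

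For the classical transportation problem (TP), a priori bounds go back to Geoffrion [3] and Zipkin [8]. In the generalized transportation problem (GTP), delivering one unit from source $i$ to customer $j$ consumes $d_{ij}$ units of supply. Evans [2] obtained a posteriori bounds for this problem. Litvinchev and Rangel [6, Proposition 2 and its Corollary] proved an a priori bound for multipliers $d_{ij}=p_it_j$; see also [1,7].

The proof in [6], which is the simplest one known to us, has four steps:

- An auxiliary aggregated problem with repeated demand constraints is introduced.
- A family of optimal dual solutions to this problem is obtained from strong duality.
- A Lagrangian estimate bounds the error in terms of reduced costs.
- A member of the family is found whose reduced costs can be bounded from the data.

We replace these steps by one substitution. An optimal flow of the original model is summed over each cluster, with weights that preserve the consumption of every source. The result is feasible for the aggregated model, and its cost gives the bound.

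The ingredients have precedents. Bounding an aggregation error by transferring solutions between two models and comparing their objectives is an idea we associate with Geoffrion [3,4]. Rescaling suitable generalized networks to pure networks is classical [5]. In our case the scaling $y_{ij}=t_jx_{ij}$ produces a TP, although that alone still leaves the TP bound to be proved. Our weights already occur in [6], as factors applied to the dual variables. The contribution here is to apply them to the flows, after which neither duality nor the TP bound is needed. Our comparison is with the text of [6]. We have not been able to consult the full texts of the other works cited.

Section 2 states the two models. Section 3 proves the bound, recovers its computable and dual forms, and determines the multipliers for which it always holds. Section 4 gives an example in which the bound is attained.

## 2 The original and the aggregated models

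Let $S$ and $T$ be finite nonempty sets of sources and customers, and let all $a_i,b_j,c_{ij},d_{ij}$ be positive. The original problem is

$$
\begin{aligned}
z^*=\min\ &\sum_{i\in S}\sum_{j\in T}c_{ij}x_{ij}\\
&\sum_{j\in T}d_{ij}x_{ij}\le a_i,\quad i\in S,\\
&\sum_{i\in S}x_{ij}=b_j,\quad j\in T,\qquad x\ge0 .
\end{aligned}
\tag{OP}
$$

We assume that (OP) is feasible. Its feasible set is compact, so the minimum is attained. As in [6], a *localization* is a closed, bounded, convex set $W$ that contains an optimal solution of (OP).

Partition $T$ into nonempty clusters $T_1,\dots,T_K$ and put

$$
\bar b_k=\sum_{j\in T_k}b_j,\qquad
\bar c_{ik}=\frac1{\bar b_k}\sum_{j\in T_k}b_jc_{ij},\qquad
\bar d_{ik}=\frac1{\bar b_k}\sum_{j\in T_k}b_jd_{ij}.
$$

The aggregated problem is

$$
\begin{aligned}
\bar z=\min\ &\sum_{i\in S}\sum_{k=1}^K\bar c_{ik}X_{ik}\\
&\sum_{k=1}^K\bar d_{ik}X_{ik}\le a_i,\quad i\in S,\\
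&\sum_{i\in S}X_{ik}=\bar b_k,\quad k=1,\dots,K,\qquad X\ge0 .
\end{aligned}
\tag{AP}
$$

If $X$ is feasible for (AP), the flow $x_{ij}=b_jX_{ik}/\bar b_k$, $j\in T_k$, meets every demand and has the same cost and source consumption as $X$. Hence the error $\bar z-z^*$ is nonnegative.

## 3 The error bounds

### 3.1 The a priori bound

The coefficients of the bound in [6] are

$$
\delta_{ij}=\frac{d_{ij}}{\bar d_{ik}}\,\bar c_{ik}-c_{ij},\qquad i\in S,\ j\in T_k .
$$

When $d_{ij}=p_it_j$, the factor $p_i$ cancels from $d_{ij}/\bar d_{ik}$. Thus, for every $k$ and every $j\in T_k$,

$$
\lambda_j=d_{ij}/\bar d_{ik}\quad\text{does not depend on } i. \tag{1}
$$

This is the only property of the multipliers that we use.

**Proposition 1 (main result).** *Suppose that $d_{ij}=p_it_j$ with $p_i,t_j>0$, or more generally that (1) holds. Then (AP) is feasible, and for every localization $W$,*

$$
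\bar z-z^*\le\max_{x\in W}\sum_{i\in S}\sum_{j\in T}\delta_{ij}x_{ij}. \tag{2}
$$

**Proof.** Take an optimal solution $x^*\in W$ of (OP) and define

$$
X_{ik}=\sum_{j\in T_k}\lambda_jx^*_{ij}\ \ge 0 .
$$

By (1) and the definition of $\bar d_{ik}$, we have $\lambda_j\bar d_{ik}=d_{ij}$ for $j\in T_k$, and $\sum_{j\in T_k}\lambda_jb_j=\bar b_k$. Therefore

$$
\sum_k\bar d_{ik}X_{ik}=\sum_jd_{ij}x^*_{ij}\le a_i,
\qquad
\sum_iX_{ik}=\sum_{j\in T_k}\lambda_jb_j=\bar b_k ,
$$

so $X$ is feasible for (AP). Since $\lambda_j\bar c_{ik}=c_{ij}+\delta_{ij}$ for $j\in T_k$,

$$
\bar z\le\sum_{i,k}\bar c_{ik}X_{ik}
=\sum_{i,j}(c_{ij}+\delta_{ij})x^*_{ij}
=z^*+\sum_{i,j}\delta_{ij}x^*_{ij}. \tag{3}
$$

As $x^*\in W$, this gives (2). ∎

This proves the bound of [6] in full, and nothing below is needed for it.

**Remark 1.** Condition (1) says exactly that each block $(d_{ij})_{i\in S,\,j\in T_k}$ has rank one. It therefore allows $d_{ij}=p_{ik}t_j$ for $j\in T_k$, with source factors that vary between clusters. Also, with a supremum in place of the maximum, (2) holds for any set $W$ containing an optimal solution.

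### 3.2 Computable and dual forms

Proposition 1 covers every localization considered in [6]. Explicit bounds can also be read directly from (3).

**Corollary.** *If (1) holds, then for every $u\in\mathbb R^S$ with $u\ge0$,*

$$
\bar z-z^*\le\sum_ia_iu_i+\sum_jb_j\max_i(\delta_{ij}-u_id_{ij}). \tag{4}
$$

**Proof.** Write the last sum in (3) as

$$
\sum_iu_i\sum_jd_{ij}x^*_{ij}+\sum_j\sum_i(\delta_{ij}-u_id_{ij})x^*_{ij}.
$$

Apply the source constraints to the first term. Apply $x^*\ge0$ and the demand constraints to the second. ∎

The choice $u=0$ gives the destination bound $\sum_jb_j\max_i\delta_{ij}$. The choice $u_i=\max\{0,\max_j\delta_{ij}/d_{ij}\}$ makes the second sum in (4) nonpositive and gives the source bound $\sum_ia_iu_i$. For general $u$, the right-hand side of (4) is the function used to tighten the destination bound in [6, Section 3.2].

For completeness we also recover the dual statement [6, Proposition 2], with the multipliers chosen there. The constraints of the dual of (AP) are

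$$
\bar v_k-\bar u_i\bar d_{ik}\le\bar c_{ik},\qquad \bar u_i\ge0\qquad\text{for all } i,k. \tag{5}
$$

**Proposition 2.** *Suppose that (1) holds. Let $(\bar u,\bar v)$ satisfy (5), as every optimal dual solution does, and put $\hat v_j=\lambda_j\bar v_k$ for $j\in T_k$. Then for every $k$,*

$$
\sum_{j\in T_k}b_j\hat v_j=\bar b_k\bar v_k,
\qquad
\hat v_j-c_{ij}-\bar u_id_{ij}\le\delta_{ij}\quad(i\in S,\ j\in T_k).
$$

**Proof.** The equality follows from $\sum_{j\in T_k}\lambda_jb_j=\bar b_k$. Multiplying the first inequality in (5) by $\lambda_j>0$ gives $\hat v_j-\bar u_id_{ij}\le c_{ij}+\delta_{ij}$. ∎

### 3.3 Necessity of the condition on the multipliers

Condition (1) cannot be weakened if (2) is to hold for arbitrary costs and supplies.

**Proposition 3.** *Fix positive demands, positive multipliers and a partition for which (1) fails. Then there are positive costs and supplies such that (OP) and (AP) are both feasible, all $\delta_{ij}$ vanish, and $\bar z>z^*$. For these data, (2) fails for every localization.*

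**Proof.** Choose a cluster $T_h$ in which (1) fails, and set

$$
c_{ij}=d_{ij}/\bar d_{ih}\quad(i\in S,\ j\in T),\qquad
a_i=\sum_jd_{ij}b_j=\sum_k\bar d_{ik}\bar b_k .
$$

Then $\bar c_{ik}=\bar d_{ik}/\bar d_{ih}$, so all $\delta_{ij}=0$. The demand constraints and nonnegativity force $x_{ij}\le b_j$ and $X_{ik}\le\bar b_k$, so the source constraints are redundant in both problems. Both are therefore feasible, and both are solved by serving each customer or cluster from a cheapest source. Thus

$$
\bar z-z^*=\sum_k\Big(\min_i\sum_{j\in T_k}b_jc_{ij}-\sum_{j\in T_k}b_j\min_ic_{ij}\Big).
$$

Every term is nonnegative. For $k=h$, the sum $\sum_{j\in T_h}b_jc_{ij}$ equals $\bar b_h$ for every $i$. By the choice of $h$, there are $i_0\in S$ and $j_0\in T_h$ with $c_{i_0j_0}>\min_ic_{ij_0}$. Hence

$$
\sum_{j\in T_h}b_j\min_ic_{ij}<\sum_{j\in T_h}b_jc_{i_0j}=\bar b_h ,
$$

and the term with $k=h$ is positive. ∎

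## 4 Numerical example

Take two sources and two customers, with both customers in one cluster. Let $d_{ij}=p_it_j$, where

$$
p=(1,2),\quad t=(1,3),\quad a=(1,6),\quad b=(1,1),\quad
c=\begin{pmatrix}1&5\\3&1\end{pmatrix}.
$$

The flow $x^*_{11}=x^*_{22}=1$, $x^*_{12}=x^*_{21}=0$ is feasible and serves each customer from its cheapest source, so $z^*=2$. The aggregated problem minimizes $3X_1+2X_2$ subject to

$$
2X_1\le1,\qquad 4X_2\le6,\qquad X_1+X_2=2,\qquad X\ge0 .
$$

Its only feasible point is $(1/2,3/2)$, so $\bar z=9/2$.

Summing $x^*$ over the cluster without weights, as one would for the TP, gives the infeasible point $(1,1)$. The weights $\lambda=(1/2,3/2)$ give the feasible one. Moreover,

$$
\delta=\begin{pmatrix}1/2&-1/2\\-2&2\end{pmatrix},
\qquad
\sum_jb_j\max_i\delta_{ij}=\frac52=\bar z-z^*,
$$

so the destination bound is attained.

## 5 Conclusions

The a priori bound of Litvinchev and Rangel follows from evaluating a single feasible solution of the aggregated model. That solution is a weighted sum of optimal flows, and $\delta_{ij}$ is the change in cost that this operation causes per unit of flow on arc $(i,j)$.

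For fixed positive demands and multipliers and a fixed partition, the bound holds for all positive costs and all supplies making (OP) feasible exactly when the multiplier matrix has rank one within each cluster. Other multipliers require a different bound or further assumptions on the data.
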